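# Admissible Strategies in Quantitative Reachability Games: Near-Linear Synthesis for Positive Costs and Mean-Payoff Equivalence for Integer Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Admissible strategies describe sensible behavior for a system that cannot force its goal. For reachability games with positive costs, Muvvala, Ho and Lahijanian characterized them, proved that they exist, and proposed to synthesize all of them by unrolling the game up to a budget. This paper removes both the unrolling and the restriction on costs. For arbitrary integer costs, we show that the admissible strategies are exactly those that follow a *plan* and choose a new one whenever the environment deviates. For positive costs, this gives an exact generator of all admissible strategies after $O(m+n\log n)$ preprocessing on a game with $n$ states and $m$ edges, independently of the budget. For integer costs, admissible strategies may fail to exist or require infinite memory. We characterize when they exist and prove that deciding this is polynomial-time equivalent to solving mean-payoff games. Deciding whether a memoryless one exists is NP-complete. The mean-payoff equivalence also holds for admissible winning strategies, either without a budget or with a budget and a winning initial state.

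## 1 Introduction

Reactive synthesis treats controller design as a game between a system (Sys) and its environment (Env). When Sys cannot force its objective, it can still avoid every strategy that another strategy dominates. The remaining strategies are called *admissible*. Muvvala, Ho and Lahijanian [2025], hereafter MHL, study them in games where Sys pays a positive cost for each move until it reaches a goal. They give a characterization, an existence theorem and a synthesis algorithm for the set of all admissible strategies (their Theorems 3–5). They also introduce *admissible winning* strategies, which in addition reach the goal whenever this can be forced.

Consider a delivery robot that must repeatedly choose between two corridors, either of which a person may block. With unit costs and budget $B$, there are at least $2^B$ histories. MHL's algorithm builds all of them, so its running time is exponential in $B$, although it is stated to be pseudo-polynomial. If the robot can also recharge, some costs are negative. Optimal strategies then need not exist, and the known existence theorems do not apply.

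This paper addresses both difficulties. There are four contributions:

1. a description of all admissible strategies for arbitrary integer costs, in terms of independently chosen plans (Theorems 1 and 2);
2. a necessary and sufficient condition for their existence, its equivalence with mean-payoff games, and the corresponding results on memory (Theorems 3 and 4);
3. an exact generator with near-linear preprocessing for positive costs, and an exact test for extending partial strategies for integer costs (Theorem 5);
4. existence and extension algorithms for admissible winning strategies, under the restriction stated below Table 1 (Theorems 6 and 7).

| Costs | Admissible | Admissible winning |
|---|---|---|
| Positive | $O(m+n\log n)$ | $O(m+n\log n)$ |
| Nonnegative | $O(m+n\log n)$ | polynomial† |
| Integer | mean-payoff equivalent | mean-payoff equivalent† |

*Table 1: Complexity of deciding whether a strategy meeting the budget exists. †The budget is infinite or the initial state is winning.*

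**Related Work.** Admissibility for Boolean objectives on graphs was developed by Berwanger [2007] and Faella [2009]. The closest predecessor besides MHL is Brenguier et al. [2016]. They characterize admissible strategies when worst-case optimal strategies exist, and prove existence when cooperatively optimal ones exist too. Both assumptions can fail with negative costs. Our Theorem 1 is a small extension of their Theorem 11 and uses the same comparison of strategies at a history where they split; see also Basset et al. [2018]. Following a path and reconsidering after a deviation is the idea of their Lemma 7, which constructs particular admissible strategies. We identify the plans, including infinite ones, that produce all admissible strategies.

Muvvala and Lahijanian [2026] give polynomial-time synthesis, for positive costs, of a memoryless subclass called admissibly-rational strategies. Our algorithms cover the whole class. The strategy templates of Anand et al. [2025] represent sets of winning strategies and do not address dominance.

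Worst-case values were studied by Khachiyan et al. [2008] for nonnegative costs and by Brihaye et al. [2017] for integer costs. The latter relate the value $-\infty$ to mean-payoff games, and we adapt their reductions.

## 2 Problem Formulation

### 2.1 Quantitative Games and Strategies

**Definition 1 (Game).** A game $G$ is a finite directed graph $(V,E)$ with a partition $V=V_s\cup V_e$ into Sys and Env states, costs $w:E\to\mathbb Z$, an initial state $v_0$ and a set of goal states. A state has no outgoing edge exactly when it is a goal. The game is *nonnegative* if $w\ge0$. It is *positive* if, in addition, every cycle has positive cost.

The games of MHL are positive. Put $n=|V|$, $m=|E|$ and $L=\max(1,\max|w|)$. Numbers are encoded in binary, and explicit time bounds count an addition or comparison as one step.

A *history* $h$ is a finite path, with cost $w(h)$ and last state $\mathrm{last}(h)$. A *play* is a maximal path. Its *payoff* is its cost if it is finite, and $+\infty$ otherwise. A *strategy from $v$* chooses a successor after each history from $v$ that ends in a non-goal state of its player. Strategies belong to Sys unless stated otherwise. Histories and plays consistent with $\sigma$ are *$\sigma$-histories* and *$\sigma$-plays*. We identify strategies that have the same histories. The *residual* $\sigma|h$ is the strategy from $\mathrm{last}(h)$ that $\sigma$ uses after $h$.

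**Definition 2 (Values).** The *cooperative value* $c(\sigma)$ and the *adversarial value* $a(\sigma)$ are the infimum and supremum of the payoffs of $\sigma$-plays. Their infima over strategies from $v$ are $c(v)$ and $a(v)$. A strategy from $v$ is *optimal* if $a(\sigma)=a(v)$.

These are MHL's cVal and aVal, measured from the current state. Finite infima are attained because costs are integers. At a non-goal state $v$, the value $a(v)$ is the minimum (for Sys) or maximum (for Env) of $w(v,u)+a(u)$ over the successors $u$. By König's lemma, $a(\sigma)<+\infty$ exactly when $\sigma$ has finitely many histories.

The *winning*, *losing* and *pending* regions are
$$V_{win}=\{v:a(v)<+\infty\},\qquad V_{los}=\{v:c(v)=+\infty\},\qquad V_{pen}=V\setminus(V_{win}\cup V_{los}).$$
For $Y\subseteq V$, let $d_Y(v)$ be the infimum cost of a path inside $Y$ from $v$ to a goal. The Bellman–Ford algorithm computes it, including the values $\pm\infty$.

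We use two published results about games.

- In nonnegative games, $a$ is computable in time $O(m+n\log n)$ [Khachiyan et al., 2008]. Dijkstra's algorithm gives $c$ in the same time.
- In a weighted game graph without dead ends and with a given start, exactly one of the following holds [Ehrenfeucht and Mycielski, 1979]. Either Sys has a memoryless strategy under which all reachable cycles are negative, or Env has one under which all reachable cycles are nonnegative.

Deciding between these alternatives is the *mean-payoff problem*, MP. Equivalence to MP will mean equivalence under polynomial-time Turing reductions.

### 2.2 Dominance and the Synthesis Problems

**Definition 3 (Admissibility).** A strategy $\sigma'$ *dominates* $\sigma$ if its payoff is no larger against every Env strategy and is smaller against some Env strategy. A strategy is *admissible* if no strategy dominates it. It is *admissible winning* if, moreover, each of its plays that meets $V_{win}$ is finite.

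The following are MHL's two problems, extended to integer costs and to budgets $B\in\mathbb Z\cup\{+\infty\}$.

**Problem 1.** Find all admissible strategies $\sigma$ from $v_0$ with $c(\sigma)\le B$.

**Problem 2.** Find all admissible winning strategies from $v_0$ whose finite plays all cost at most $B$.

These sets can be infinite, so we specify how to query them. A *partial strategy* is a finite, nonempty, prefix-closed set $T$ of histories from $v_0$, viewed as a tree. Each inner Sys history has one child, and each inner Env history has all its children. A strategy $\sigma$ *extends* $T$ if all histories in $T$ are $\sigma$-histories. An *extension test* decides whether some solution extends $T$.

## 3 Admissible Strategies

We first explain why a list of permitted moves cannot describe the admissible strategies. We then give the characterization, the existence criterion and the synthesis algorithms. All proofs are in the Appendix.

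### 3.1 Admissibility Cannot Be Checked Move by Move

**Example 1.** At $v_0$, Sys either reaches a goal at cost 5 or pays 1 and lets Env choose between Sys states $x_1$ and $x_2$. At each $x_i$, Sys can finish *safely* at cost 6 or *gamble* at cost 1. After a gamble, Env either ends the game or forces one more Sys move, of cost 9, to a goal.

Paying 1 and gambling only at $x_1$ is admissible, and so is gambling only at $x_2$ (use Theorem 1 below). Paying 1 and playing safely at both states always costs 7, so this strategy is dominated. Yet each of its moves is made, at the same history, by an admissible strategy.

The dominated strategy also passes the test in MHL's Lemma 4, on which their algorithm is based, when $B\ge11$. Thus that test is not exact, and accelerating it would not solve Problem 1.

### 3.2 Characterization of Admissible Strategies

**Definition 4 (Rigid State).** A state $v$ is *rigid* if $a(v)>-\infty$ and every play of every optimal strategy from $v$ has payoff $a(v)$. An edge $(u,u')$ is *tight* if $a(u)=w(u,u')+a(u')$.

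Rigidity is MHL's condition $\mathrm{acVal}=\mathrm{aVal}$. Goals are rigid. Given $a$, one backward search finds all rigid states.

**Lemma 1.** *A state $v$ is rigid if and only if it is losing, or $a(v)$ is finite and no path of tight edges leads from $v$ to an Env state with a non-tight edge. An optimal strategy from a rigid state uses only tight edges, visits only rigid states, and has only optimal residuals.*

**Theorem 1.** *In a game with integer costs, $\sigma$ is admissible if and only if every $\sigma$-history $h$, with $u=\mathrm{last}(h)$, satisfies one of the following:*

- *(i) $c(\sigma|h)<a(u)$ or $c(\sigma|h)=-\infty$;*
- *(ii) $u$ is rigid and $\sigma|h$ is optimal.*

*It suffices to check histories that end in Sys states.*

In particular, residuals of admissible strategies are admissible, and every admissible $\sigma$ from $v$ has $c(\sigma)\le a(v)$. Theorem 1 still refers to the whole future of a strategy. Plans turn it into a construction.

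**Definition 5 (Plan).** A *finite plan* is a path $u_0\dots u_k$, with $k\ge0$, such that $u_k$ is rigid and
$$w(u_i\dots u_k)+a(u_k)<a(u_i)\qquad\text{for all }i<k. \tag{1}$$
Its *value* is $w(u_0\dots u_k)+a(u_k)$, which is at most $a(u_0)$.

A *comb* is an infinite path $u_0u_1\dots$, its *spine*, with a *tooth* at infinitely many Env positions $i$. The tooth at $i$ is a finite plan from a successor $t_i\ne u_{i+1}$ of $u_i$. The sum of its value and $w(u_0\dots u_it_i)$ must tend to $-\infty$ as $i$ grows. A *plan* is a finite plan or a comb.

Sys *follows* a plan by making its moves for as long as Env stays on it. At the end of a finite plan or a tooth, Sys *settles*: it switches permanently to any optimal strategy. A *replanning strategy* starts by following a plan. Whenever Env leaves the current plan before Sys has settled, it follows a new plan from the state just reached. All these choices may depend on the history.

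**Theorem 2.** *In a game with integer costs, the admissible strategies are exactly the replanning strategies. The first plan of an admissible $\sigma$ can be taken to be a comb if $c(\sigma)=-\infty$, and a finite plan of value $c(\sigma)$ otherwise.*

No compatibility condition links successive plans.

### 3.3 Existence of Admissible Strategies

Call a Sys state $z$ a *trap* if its only edges are a self-loop of cost $-1$ and an edge of cost 0 to a goal. Every strategy from $z$ is dominated, so existence is not automatic.

Let $X$ be the set of states that have an admissible strategy. Let $\Omega\subseteq X$ consist of those that have one with cooperative value $-\infty$. For $Y\subseteq V$, obtain $Y^\circ$ by deleting from $Y$ the Env states that have a successor outside $Y$. Define
$$\Phi(Y)=\{v:\text{some plan from }v\text{ lies inside }Y^\circ\}.$$
The next lemma lets us use ordinary shortest paths even when they violate (1).

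**Lemma 2 (Repair).** *Let $u_0\dots u_k$ be a path to a goal, and let $\rho_i$ be an admissible strategy from $u_i$ for each $i$. There is an admissible $\sigma$ from $u_0$ with $c(\sigma)\le w(u_0\dots u_k)$, each of whose plays is a prefix $u_0\dots u_i$ continued by a $\rho_i$-play.*

**Theorem 3.** *For games with integer costs:*

- *(a) $X=\Phi^n(V)$. Given $a$, the sets $X$ and $\Omega$ are computable in polynomial time. In nonnegative games, $X=V$ and $\Omega=\emptyset$.*
- *(b) Problem 1 has a solution if and only if $v_0\in X$ and $d_X(v_0)\le B$.*
- *(c) Deciding whether it has a solution is equivalent to MP, even for $B=+\infty$.*

By Zwick and Paterson [1996], the problem is therefore in $\mathrm{NP}\cap\mathrm{coNP}$ and solvable in pseudo-polynomial time. The quasi-polynomial bound for MP announced by OpenAI [2026] also transfers, although none of our proofs uses it.

**Theorem 4.** *For games with integer costs:*

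- *(a) Admissible strategies may exist although none has finite memory.*
- *(b) Deciding whether a finite-memory admissible strategy exists is equivalent to MP.*
- *(c) Deciding whether a memoryless admissible strategy exists is NP-complete.*

### 3.4 Admissible Strategy Synthesis

Positive games have no combs, and one counter suffices to generate their plans.

**Algorithm 1 (Plan Generation).** The input is a state $v$ and a bound $b\ge c(v)$, which is an integer unless $v$ is losing. If $v$ is losing, return the one-state plan $v$. Otherwise, repeatedly choose any enabled option:

- **Stop.** This is enabled if $v$ is rigid and $a(v)\le b$. Return the path traversed.
- **Step along $(v,u)$.** This is enabled if $b':=\min\{b,a(v)-1\}-w(v,u)\ge c(u)$. Set $(v,b):=(u,b')$.

The extension test works for all costs. Label each leaf $g$ of $T$ by $\lambda(g)=d_X(\mathrm{last}(g))$. Label each inner history $h$ by the minimum of $w(\mathrm{last}(h),u')+\lambda(hu')$ over its children $hu'$. An inner Sys history $h$ ending in $u$ *passes* if one of the following holds:

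- (T1) $\lambda(h)<a(u)$;
- (T2) some leaf below $h$ ends in $\Omega$;
- (T3) $u$ is rigid and every edge of $T$ below $h$ is tight.

**Theorem 5 (Sound and Complete).**

- *(a) In a positive game, the solutions of Problem 1 are exactly the replanning strategies whose plans are outputs of Algorithm 1, with $b\le B$ in the first call. Every run of the algorithm returns a plan. After $O(m+n\log n)$ preprocessing, each option is tested in constant time. Settling amounts to choosing arbitrary tight edges.*
- *(b) For integer costs, $T$ extends to a solution of Problem 1 if and only if all its leaves end in $X$, all its inner Sys histories pass, and $\lambda(v_0)\le B$. The test takes $O(|T|)$ time after preprocessing. Preprocessing takes $O(m+n\log n)$ time for nonnegative games, and polynomial time with an MP oracle in general.*

## 4 Admissible Winning Strategies

Remaining in $V_{win}$ does not ensure that the goal is reached. Moreover, once cycles of cost zero are allowed, admissibility can worsen the best available guarantee or rule out winning altogether. Section 5 illustrates these effects.

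### 4.1 Existence and the Least Budget

Let $W$ be the set of states that have an admissible winning strategy. Let $\beta(v)$ be the infimum of the integer budgets for which Problem 2 is solvable from $v$. For an integer $r$, call $(v,r)$ *feasible* if some admissible $\sigma$ from $v$ has $a(\sigma)\le r$. This holds exactly when $v\in V_{win}$ and $\beta(v)\le r$.

**Lemma 3.** *The feasible pairs form the least set that contains $(v,r)$ whenever one of the following holds:*

- *(R1) $v$ is rigid and $a(v)\le r$.*
- *(R2) $v$ is a non-rigid Env state, and $(u,r-w(v,u))$ is in the set for every successor $u$.*
- *(R3) $v$ is a non-rigid Sys state, and there is a path $v=u_0,\dots,u_k$ to a goal, of cost less than $a(v)$, with $(u_i,r-w(u_0\dots u_i))$ in the set for all $i\ge1$.*

Rule (R3) tracks two quantities: the budget and the cost of a witness path. We encode both in one reachability game with $O(n^2)$ states. In that game, completing a witness path returns the play to its start $v$ with a refund of $a(v)$. Sys gains from this round trip exactly when the path is cheap enough.

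**Theorem 6.**

- *(a) For integer costs, $W$ is computable in polynomial time from $a$.*
- *(b) The restriction of $\beta$ to $V_{win}$ is computable in polynomial time for nonnegative games, and in polynomial time with an MP oracle for integer costs.*
- *(c) In positive games, $W=V$, and $\beta$ is computable on all of $V$ in time $O(m+n\log n)$.*
- *(d) For integer costs, solvability of Problem 2 on instances with $B=+\infty$ or $v_0\in V_{win}$ is equivalent to MP.*

### 4.2 Admissible Winning Strategy Synthesis

Call a history $h$ from $v_0$ *viable* if none of its edges leaves $V_{win}$, it ends in $W$, and $w(h)+\beta(\mathrm{last}(h))\le B$. The last condition is omitted when $B=+\infty$. We modify the test of Section 3.4 in two ways. Condition (T2) is dropped, and the label of a leaf becomes the infimum cost of a continuation to a goal through viable histories.

**Theorem 7 (Sound and Complete).** *For integer costs, $T$ extends to a solution of Problem 2 if and only if all its leaves are viable and all its inner Sys histories pass the modified test. Suppose that $G$ is positive, or $B=+\infty$, or $v_0\in V_{win}$. Then the test runs in polynomial time for nonnegative games, and in polynomial time with an MP oracle in general.*

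## 5 Illustrative Examples

**Waiting for help.** This is a cost version of a game of Brenguier et al. [2016], called *Help-me?* by Basset et al. [2018]. At $s$, Sys can finish at cost 3 or ask for help at cost $\gamma$. When asked, Env either finishes or returns to $s$, at no cost. Thus $a(s)=3$ for $\gamma\ge0$.

For $\gamma=1$, always asking is admissible and stays in $V_{win}$, but it has an infinite play. It satisfies the condition in MHL's Theorem 6, which therefore needs an additional termination requirement.

For $\gamma=0$, the state $s$ is not rigid, and finishing at cost 3 violates Theorem 1 at every history. Hence no admissible winning strategy exists. If we add a third move, after which Env chooses a final cost of 0 or 7, then one does exist, and $\beta(s)=7>a(s)$.

**Recharging without bound.** At $s$, Sys moves to a trap or to an Env state $e$. State $e$ has a self-loop and an edge to a Sys state $p$. State $p$ has a self-loop and an edge to an Env state $q$, which leads to a goal or a losing sink. Outside the trap, all costs are 0 except for the loop at $p$, which costs $-1$.

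Here $a(s)=-\infty$, while $e,p,q$ are pending. By Theorem 1, a strategy is admissible exactly when it moves to $e$, always eventually leaves $p$, and has no uniform bound on its number of loops at $p$. For example, Sys may loop at $p$ as often as Env looped at $e$. A strategy with $k$ memory states that leaves $p$ does so within $k$ loops. Hence no admissible strategy has finite memory.

## 6 Conclusion

Plans describe all admissible strategies of a reachability game with integer costs. They yield a generator with near-linear preprocessing for positive costs, and they show that existence is equivalent to MP in general. One case of Problem 2 is not settled here: its complexity when the game is not positive, the budget is finite and the initial state is pending.

## Appendix: Proofs

### A.1 Proof of Lemma 1

If $a(v)=+\infty$, every strategy is optimal, so $v$ is rigid exactly when it is losing. All states reachable from a losing state are losing, which gives the second assertion in this case.

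Let $a(v)$ be finite and let $\sigma$ be optimal. Every $\sigma$-history $h$ satisfies
$$w(h)+a(\mathrm{last}(h))\le w(h)+a(\sigma|h)\le a(v).$$
If all edges of $h$ are tight, equality holds throughout. Then $\sigma|h$ is optimal, and if Sys moves next, its edge is tight. Suppose no tight path from $v$ reaches an Env state with a non-tight edge. By induction, all $\sigma$-plays are tight. They are finite, so they cost $a(v)$, and $v$ is rigid. The supposition is inherited along tight edges, so all visited states are rigid.

Conversely, suppose such a path exists, and append the non-tight Env edge. Let Sys follow this path until it ends or Env leaves it, at a history $h$. Then $w(h)+a(\mathrm{last}(h))\le a(v)$, strictly if the path was completed. Sys switches to a strategy $\rho$ with $w(h)+a(\rho)\le a(v)$, again strictly if the path was completed. The resulting strategy is optimal and has a play cheaper than $a(v)$. So $v$ is not rigid. ∎

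### A.2 Proof of Theorem 1

Suppose (i) and (ii) both fail at $h$. Put $x=c(\sigma|h)$, so that $x\ge a(u)$ and $x>-\infty$. Choose a strategy $\rho$ from $u$ as follows.

- **Case I:** $x>a(u)$. Choose $\rho$ with $a(\rho)<x$.
- **Case II:** $x=a(u)$ and $\sigma|h$ is not optimal. Choose an optimal $\rho$. Some $(\sigma|h)$-play has payoff greater than $x$.
- **Case III:** $x=a(u)$ and $\sigma|h$ is optimal. Then $u$ is not rigid. Choose an optimal $\rho$ with a play of payoff less than $x$.

In every case $a(\rho)\le x$, so replacing $\sigma|h$ by $\rho$ never increases the payoff. It strictly decreases the payoff against an Env strategy that follows $h$ and, in Cases II and III, continues along the indicated play. Thus $\sigma$ is dominated.

Conversely, suppose the condition holds at all Sys histories and $\sigma'$ dominates $\sigma$. Take an Env strategy against which $\sigma'$ is strictly better. The two resulting plays split at a history $h$ ending in a Sys state $u$. Any $\sigma$-play and any $\sigma'$-play through $h$ share no longer history, so a single Env strategy produces both. Dominance therefore gives
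$$a(u)\le a(\sigma'|h)\le c(\sigma|h).$$
Since $a(\sigma'|h)>-\infty$, condition (i) fails. So (ii) holds, and $c(\sigma|h)=a(u)$. Then $\sigma'|h$ is also optimal. By rigidity the two plays have equal payoffs, a contradiction. ∎

### A.3 Proof of Theorem 2

Consider a history of a replanning strategy. If Sys has settled, (ii) holds by Lemma 1. At a non-final position of a finite plan or tooth, Env can complete that path, so (1) gives (i). On a spine, the later teeth give cooperative value $-\infty$. Thus the strategy is admissible.

Conversely, let $\sigma$ be admissible from $v$. It suffices to find a plan that $\sigma$ follows, since the same argument applies to its residual after every deviation.

If $c(\sigma)=+\infty$, then (ii) holds at $v$, and the one-state plan works.

If $c(\sigma)$ is finite, take a cheapest $\sigma$-play. Each of its suffixes is a cheapest play of the corresponding residual. Cut it at the first history where (i) fails, which happens at the goal at the latest. There (ii) holds, and at earlier positions (i) is exactly (1). This is a finite plan of value $c(\sigma)$.

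Finally, let $c(\sigma)=-\infty$. Call a $\sigma$-history $g$ *deep* if $c(\sigma|g)=-\infty$. Prefixes of deep histories are deep. Every deep history has a deep child, because branching is finite. We build a comb in stages $j=1,2,\dots$, starting from $g=v$.

At stage $j$, choose a finite $\sigma$-play through $g$ of cost less than $-j$. Let $g'$ be its longest deep prefix, which extends $g$, and let $t$ be the next state. Then $c(\sigma|g't)$ is finite, and
$$w(g't)+c(\sigma|g't)<-j.$$
The history $g'$ also has a deep child, so it ends in an Env state. Attach the finite plan for $\sigma|g't$ as a tooth, and let $g$ be that deep child. The successive histories $g$ define the spine of a comb that $\sigma$ follows. ∎

### A.4 Proof of Lemma 2

We construct strategies $\sigma_i$ for the suffixes $u_i\dots u_k$, starting with $\sigma_k=\rho_k$. Given $\sigma_{i+1}$, put
$$x=w(u_i,u_{i+1})+c(\sigma_{i+1})\le w(u_i\dots u_k).$$

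- If $u_i\in V_e$, obtain $\sigma_i$ from $\rho_i$ by replacing its residual after $u_iu_{i+1}$ with $\sigma_{i+1}$.
- If $u_i\in V_s$ and $x<a(u_i)$, let $\sigma_i$ move to $u_{i+1}$ and continue with $\sigma_{i+1}$.
- Otherwise, take $\sigma_i=\rho_i$, for which $c(\rho_i)\le a(u_i)\le x$.

In each case $\sigma_i$ is admissible by Theorem 1, satisfies $c(\sigma_i)\le x$, and has plays of the required form. ∎

### A.5 Proof of Theorem 3

We need two algorithmic lemmas.

**Lemma 4.** *Let $H\subseteq V$ contain all rigid states. Given $a$, the states with a finite plan inside $H$ and the states with a comb inside $H$ are computable in polynomial time.*

*Proof.* Start with the set $F$ of rigid states. While some $v\in H\setminus F$ has a successor $u\in F$ with $w(v,u)+d_F(u)<a(v)$, add $v$ to $F$. We maintain the invariant that each state of $F$ has a finite plan inside $H$. The invariant implies:

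> (∗) For each path inside $F$ from $u$ to a goal, there is a finite plan from $u$ inside $H$ whose value is at most the cost of the path.

To see this, work backward along the path. Prepend the current state to the plan already found if this preserves (1). Otherwise, use any finite plan from the current state. Its value is at most that state's $a$-value, and hence at most the value that prepending would have given. By (∗), each added state has a finite plan, so the invariant is preserved.

Let $F$ now be the final set. Suppose a finite plan inside $H$ has a state outside $F$, and let $u_i$ be the last one. The rest of the plan lies in $F$. By Lemma 1, it extends through rigid states to a path to a goal whose cost equals its value. By (1), $u_i$ would have been added. Thus all finite plans inside $H$ lie in $F$. Together with (∗), the same extension shows that their values from $t\in F\setminus V_{los}$ have infimum $d_F(t)$.

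We claim that $v$ has a comb inside $H$ exactly when it can reach, inside $H$, an Env state $e$ with distinct successors $e'$ and $t$ such that:

- $e$ and $e'$ lie in one strongly connected component $K$ of the graph induced by $H$;
- $t\in F\setminus V_{los}$;
- either (C1) $K$ contains a negative cycle, or (C2) $d_F(t)=-\infty$.

Under (C1), some negative closed walk starts with $(e,e')$. Repeat it, attaching the same tooth at $t$ in every round. Under (C2), repeat any closed walk starting with $(e,e')$, and attach teeth of sufficiently low values.

Conversely, in a comb, infinitely many teeth of finite value share a triple $(u_i,u_{i+1},t_i)=(e,e',t)$. This gives the first two conditions. If the values of these teeth are unbounded below, (C2) holds. Otherwise, the spine costs at their positions tend to $-\infty$, which gives (C1). All the conditions can be checked in polynomial time. ∎

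The next lemma adapts the switching strategies of Brihaye et al. [2017].

**Lemma 5.** *The function $a$ is computable in polynomial time with an MP oracle.*

*Proof.* The set $V_{win}$ is the Sys attractor of the goals. From it, Sys can force a goal within $n$ steps, so $a\le nL$ there. Fix a non-goal $v\in V_{win}$ and an integer $k$. Restrict the graph to $V_{win}$, add an edge of cost $-k$ from each goal to $v$, and solve MP from $v$.

Suppose Sys wins, with memoryless strategy $\mu$. A $\mu$-path in $G$ from $v$ to a goal closes a negative walk with the added edge, so it costs less than $k$. The costs of $\mu$-paths also tend uniformly to $-\infty$ with their length. Following $\mu$ for sufficiently many steps and then forcing a goal shows that $a(v)<k$.

Suppose Env wins, with memoryless strategy $\nu$. Every $\nu$-path inside $V_{win}$ from $v$ to a goal costs at least $k$. Deleting cycles shows that it also costs at least $-nL$. A strategy with finite adversarial value stays in $V_{win}$, so $a(v)\ge\max\{k,-nL\}$.

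The oracle thus decides whether $a(v)<k$. Taking $k=a(v)$ shows that finite values lie in $[-nL,nL]$. Binary search completes the computation. ∎

**Part (a).** The map $\Phi$ is monotone, satisfies $\Phi(Y)\subseteq Y$, and retains all rigid states if $Y$ contains them all. So $Y=\Phi^n(V)$ is its greatest fixed point, and Lemma 4 computes it.

Every history of an admissible strategy ends in $X$, and $X^\circ=X$. By Theorem 2, $X\subseteq\Phi(X)$, and hence $X\subseteq Y$. Conversely, each state of $Y$ has a plan inside $Y^\circ$, and every deviation from that plan lands in $Y$. Replanning is always possible, so $Y\subseteq X$. By Theorem 2 again, $\Omega$ consists of the states with a comb inside $X$.

In a nonnegative game, $\Omega$ is empty. From a non-losing state, take a cheapest path to a goal and cut it at the first state where $c=a$. Such a state is rigid, and the result is a finite plan. Losing states have one-state plans. Hence $\Phi(V)=V$.

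**Part (b).** Admissible strategies stay in $X$, so their cooperative values are at least $d_X(v_0)$. Conversely, Lemma 2 applies to every path inside $X$ to a goal.

**Part (c).** Parts (a) and (b) and Lemma 5 give the reduction to MP.

For hardness, take an MP instance with start $p$, $n$ states and costs bounded in absolute value by $L$. Subdivide each edge by a Sys state that has an additional edge of cost 0 to a goal. Put the original cost on the first half of the edge. If Sys wins the instance, then $a(p)=-\infty$. Otherwise $-nL\le a(p)<+\infty$.

Add an initial Sys state $s$, with an edge of cost $-nL-1$ to the goal and an edge of cost 0 to a new Env state $e$. Give $e$ edges of cost 0 to $p$ and to a trap. Then $a(e)=a(p)$. Because of the trap, no admissible strategy moves to $e$. The only candidate is to finish immediately.

If Sys wins the MP instance, then $a(s)=-\infty$ and the candidate violates Theorem 1. Otherwise, the edge to the goal is the only tight edge from $s$. Then $s$ is rigid and the candidate is admissible. Note that the candidate is memoryless and winning. ∎

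### A.6 Proof of Theorem 4

**Part (a)** is the second example of Section 5.

**Part (b).** Hardness follows from the reduction in A.5. For the upper bound, define $\Phi'$ like $\Phi$, but allow only combs whose tooth values are bounded below. The proof of Lemma 4 shows that these exist exactly under its criterion with (C1). They can then be chosen eventually periodic, with one repeated tooth. So the greatest fixed point of $\Phi'$ is computable in polynomial time from $a$.

Let $X'$ be the set of states with a finite-memory admissible strategy. Such a strategy has finitely many residuals, so the teeth constructed in A.3 have finitely many values. Hence $X'\subseteq\Phi'(X')$.

Conversely, in the greatest fixed point, fix one finite or eventually periodic plan for each state. Settling needs no memory. This is clear at losing states. From rigid winning states, Lemma 1 shows that Sys can force a goal using only tight edges, and a memoryless attractor strategy that does so is optimal. Replanning with these choices uses finite memory. So $X'$ is the greatest fixed point.

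**Part (c).** For membership in NP, guess the strategy and the oracle answers in Lemma 5. Certify each answer by a memoryless strategy of the winner. Theorem 1 can then be checked by cycle detection and shortest- and longest-path computations in the graph left by the guessed strategy. Longest paths are needed only in acyclic parts.

For hardness, we use the following NP-complete problem [Fortune et al., 1980]: given a digraph with distinct vertices $s_1,t_1,s_2,t_2$, decide whether it has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

Give all vertices to Sys, delete the edges leaving $t_1$ and $t_2$, and give each vertex an edge to a losing sink. Add Env states $e,q$ and the edges
$$e\to s_1,\quad e\to s_2,\quad t_1\to e,\quad t_2\to q,\quad q\to\text{goal},\quad q\to\text{sink}.$$
The initial Sys state $s$ leads to $e$ and to a trap. Outside the trap, the only nonzero cost is $w(e,s_1)=-1$. Thus $a(s)=-\infty$, while $a=+\infty$ at $e$, $q$ and the digraph vertices.

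A memoryless admissible strategy must move to $e$ and have cooperative value $-\infty$. Its moves from $s_1$ must therefore lead to $t_1$, so that the negative edge can be repeated. Its moves from $s_2$ must lead to $t_2$, so that the goal can be reached. The two paths are disjoint, since after meeting they would continue identically. Conversely, two disjoint paths define a memoryless strategy that satisfies (i) at every Sys history outside the goal and the sink. It is therefore admissible. ∎

### A.7 Proof of Theorem 5

**Part (a).** The algorithm preserves $b\ge c(v)$. If $c(v)=a(v)$, then $v$ is rigid and stopping is enabled. Otherwise $c(v)\le a(v)-1$, and the first edge of a cheapest path is enabled. The counter stays nonnegative, never increases, and decreases around every cycle. So every run stops.

After traversing $u_0\dots u_j$ from the initial bound $b_0$, the counter equals
$$\min\Bigl\{b_0-w(u_0\dots u_j),\ \min_{i<j}\bigl(a(u_i)-1-w(u_i\dots u_j)\bigr)\Bigr\}.$$
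Thus the stopping test says exactly that the path is a finite plan of value at most $b_0$. Along any such plan, the counter at $u_j$ is at least the value of the remaining plan, which is at least $c(u_j)$. All its steps are therefore enabled. The outputs are exactly these plans, and Theorem 2 gives the description of the solutions.

Along a play in which Sys uses tight edges from a winning state, $w(h)+a(\mathrm{last}(h))$ never increases. Since $a\ge0$, the cost is bounded, so positivity makes the play finite. Such a strategy is therefore optimal. Together with Lemma 1, this proves the claim about settling. Preprocessing computes only $a$, $c$ and the rigid states.

**Part (b).** Suppose a solution $\sigma$ extends $T$. Its histories end in $X$, so $c(\sigma|h)\ge\lambda(h)$ throughout $T$. In particular, $\lambda(v_0)\le B$. Apply Theorem 1 at an inner Sys history $h$. If $c(\sigma|h)<a(u)$, then (T1) holds. If $c(\sigma|h)=-\infty$, the same is true at one of the finitely many leaves below $h$, which gives (T2). If (ii) holds, Lemma 1 gives (T3).

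Conversely, suppose the test succeeds. At each leaf $g$, attach an admissible strategy whose cooperative value is

- $-\infty$, if $g$ ends in $\Omega$;
- $\lambda(g)$, if $\lambda(g)>-\infty$;
- at most $-N$, in the remaining case.

These strategies exist by the definition of $\Omega$ and Lemma 2. For large $N$, the resulting strategy $\sigma$ has $c(\sigma)\le B$ and satisfies (i) wherever (T1) or (T2) holds.

Suppose only (T3) holds at $h$. If $u$ is losing, (ii) is immediate. Otherwise $a(u)$ is finite. Since $\lambda(h)\ge a(u)$ and all edges below $h$ are tight, each leaf $g$ below $h$ satisfies
$$c(\sigma|g)\ge\lambda(g)\ge a(\mathrm{last}(g))>-\infty.$$
By Theorem 1, $\sigma|g$ is optimal. Tightness then makes $\sigma|h$ optimal, so (ii) holds at $h$. Hence $\sigma$ is admissible.

The test is one bottom-up pass over $T$. The preprocessing bounds follow from Theorem 3(a) and Lemma 5, with $d_X=c$ in nonnegative games. ∎

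### A.8 Proof of Lemma 3

Each rule preserves feasibility. For (R1), settle. For (R2), combine the strategies at the successors. For (R3), apply Lemma 2 to $u_1\dots u_k$ with the strategies supplied by the premises, and prepend the move to $u_1$. All plays cost at most $r$, and (i) holds at $v$.

Conversely, let $\sigma$ be admissible from $v$ with $a(\sigma)\le r$. Its tree of histories is finite, and we induct on the height. If $v$ is rigid, (R1) applies. If it is a non-rigid Env state, (R2) applies. Otherwise $c(\sigma)<a(v)$ by Theorem 1, and a cheapest $\sigma$-play is a path for (R3). In the last two cases, the premises are witnessed by residuals of smaller height. ∎

### A.9 Proof of Theorem 6

**Part (a).** Put $S=W\cap V_{win}$. These are the states that occur in feasible pairs. By Lemma 3, $S$ is obtained from the rigid winning states by repeatedly adding

- a non-rigid Env state whose successors are all already in $S$, or
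- a non-rigid Sys state $v$ with a successor $u\in S$ such that $w(v,u)+d_S(u)<a(v)$.

Let $Y$ be the greatest subset of $V_{pen}$ with the following two properties. Its Env states have all successors in $Y\cup S\cup V_{los}$, and each of its states has a path through $Y$ to $S$. Repeated deletion computes $Y$. We claim that $W=S\cup Y\cup V_{los}$.

By Theorem 1, an admissible winning strategy has a finite continuation from every history ending in a pending state. It also stays in $W$. So $W\cap V_{pen}$ has both properties and is contained in $Y$.

Conversely, in $Y$ let Sys move along a path through $Y$ to $S$ with the fewest edges. On entering $S\cup V_{los}$, switch to an admissible winning strategy. Histories ending in $Y$ have a finite continuation and so satisfy (i). The resulting strategy is admissible winning.

**Part (b).** On $V_{win}\setminus S$ we have $\beta=+\infty$. On $S$, the function $a$ is finite, because an admissible strategy with finitely many histories has $-\infty<c(\sigma)\le a(v)$.

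We first bound $\beta$ on $S$. When a Sys state is added in (a), its witness path from $u$ can be chosen simple if $d_S(u)$ is finite. Otherwise, it can be chosen as a simple path, followed by repetitions of a simple negative cycle, followed by a simple path. Including the first edge, each prefix costs at most $4nL$. Rigid winning states have $\beta=a\le nL$. By Lemma 3,
$$\beta(v)\le M:=5n^2L\qquad\text{for all }v\in S.$$

*Integer costs.* Construct a game $\widehat G$ with one goal $\top$ and a state $[v]$ for each $v\in S$, with the same owner as $v$. For each non-rigid Sys state $v\in S$ and each $u\in S$, add an Env state $e_{v,u}$ and a Sys state $s_{v,u}$. In the following table, successors are taken inside $S$.

| From | To | Cost |
|---|---|---|
| $[v]$, $v$ rigid | $\top$ | $a(v)$ |
| $[v]$, $v$ non-rigid Env | $[u]$, $u$ a successor of $v$ | $w(v,u)$ |
| $[v]$, $v$ non-rigid Sys | $\top$ | $M$ |
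| $[v]$, $v$ non-rigid Sys | $e_{v,u}$, $u$ a successor of $v$ | $w(v,u)$ |
| $e_{v,u}$ | $s_{v,u}$, or $[u]$ (a *restart*) | $0$ |
| $s_{v,u}$, $u$ not a goal | $e_{v,u'}$, $u'$ a successor of $u$ | $w(u,u')$ |
| $s_{v,u}$, $u$ a goal | $[v]$ (a *return*) | $-a(v)$ |

We show that $[v]$ has adversarial value $\beta(v)$. Lemma 5 then computes $\beta$.

Suppose a strategy from $[v]$ guarantees cost at most $r$. We prove by induction on the height of its tree that $(v,r)$ is feasible. For rigid states and Env states, use (R1) and (R2). If Sys pays $M$, use $\beta(v)\le M$. Otherwise, let Env avoid restarts until the first return. This traces a path in $G$ from $v$ to a goal, of some cost $x$. By induction after the return, $(v,r-x+a(v))$ is feasible, which suffices if $x\ge a(v)$. If $x<a(v)$, induction after each possible restart supplies the premises of (R3).

Conversely, let $\sigma$ be admissible from $v$ with $a(\sigma)=\beta(v)$. In $\widehat G$, Sys keeps a $\sigma$-history $h$ that ends in $u$ whenever the play is at $[u]$. Let $r$ be $\beta(v)$ minus the cost paid so far. We maintain $r\ge a(\sigma|h)$ at these states.

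At a non-rigid Sys state $[u]$, Sys moves to $\top$ if $r\ge M$. Otherwise it traces a cheapest $(\sigma|h)$-play. This play lies in $S$ and has cost $x<a(u)$. A restart, or an Env move from a state $[u]$, extends $h$ and preserves the invariant. A return keeps $h$ and increases $r$ by $a(u)-x\ge1$.

Since $\sigma$ has finitely many histories, $h$ is extended only finitely often. For a fixed $h$, only finitely many returns occur before $r\ge M$. Thus every play reaches $\top$. Its last edge is affordable, because $a(u)\le a(\sigma|h)\le r$ at rigid states. The total cost is at most $\beta(v)$.

*Nonnegative costs.* Start with $f_0=+\infty$ on $S$. Let $f_{j+1}(v)$ be the least $r\in[0,M]$ for which one rule derives $(v,r)$ from pairs $(u,r')$ with $r'\ge f_j(u)$. Put $f_{j+1}(v)=+\infty$ if there is none. For (R3), find this number by binary search and Dijkstra's algorithm, discarding a nonempty path of cost $x$ to $u$ when $x+f_j(u)>r$. By Lemma 3, $f_j\ge\beta$.

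For each $v\in S$, choose an admissible $\sigma$ with $a(\sigma)=\beta(v)$ and least height. Order $S$ by $\beta$, breaking ties by this height. A non-initial history $h$ of this strategy that ends in $u$ satisfies
$$\beta(u)\le a(\sigma|h)\le\beta(v)-w(h)\le\beta(v).$$
Since $\sigma|h$ has smaller height, $u$ precedes $v$. The rule used in A.8 therefore derives $(v,\beta(v))$ from earlier states. By induction, $f_j=\beta$ on the first $j$ states, and so $f_n=\beta$.

**Part (c).** Define a memoryless strategy $\mu$ on $V_{win}$ that uses only tight edges. At a non-rigid Sys state, it takes the first edge of a tight path with the fewest edges to an Env state that has a non-tight edge. By A.7, $\mu$ is optimal from every winning state. From a non-rigid state, Env can steer the play along such paths and then take the non-tight edge, so (i) holds. Thus $\mu$ is admissible, and $S=V_{win}$. Part (a) now gives $W=V$.

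Let $G'$ be obtained by deleting the losing states and all edges that leave $V_{win}$. Disregarding Env moves into the losing region follows the "hopeful" construction of Muvvala and Lahijanian [2026]. The adversarial value $a'$ of $G'$ agrees with $a$ on $V_{win}$. We claim that $\beta=a'$ on non-losing states. On losing states, $\beta=-\infty$.

If $a'(v)$ is finite, play optimally in $G'$ until $V_{win}$ is reached, and then use $\mu$. Play arbitrarily if Env enters $V_{los}$. Every history ending in a pending state has a finite continuation, so this strategy is admissible winning. Its finite plays cost at most $a'(v)$.

Conversely, let $\sigma$ solve Problem 2 from a non-losing $v$ with integer budget $r$. By Theorem 1, each of its histories ending in a non-losing state has a finite continuation. It never leaves $V_{win}$, so it induces a strategy in $G'$. All histories of that strategy cost at most $r$. Positivity makes all its plays finite, so $a'(v)\le r$. Computing $a'$ takes $O(m+n\log n)$ time.

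**Part (d).** Use (a), (b) and Lemma 5 for the upper bound, and the reduction in A.5 for hardness. ∎

### A.10 Proof of Theorem 7

Call a strategy from $\mathrm{last}(g)$ *allowed at $g$* if it solves Problem 2 with budget $B-w(g)$. Every viable history has an allowed strategy, and continuing with it produces only viable histories. Hence its cooperative value is at least $\lambda(g)$.

Conversely, take a continuation of $g$ to a goal through viable histories, and apply Lemma 2 with allowed strategies along it. The result is allowed at $g$. Indeed, its finite plays respect the budget. A play that meets $V_{win}$ is finite, because the chosen continuation never leaves $V_{win}$ and the attached strategies are admissible winning. Thus $\lambda(g)$ is the infimum of the cooperative values of the allowed strategies.

Suppose a solution $\sigma$ extends $T$. Its leaves are viable, and the necessity argument of A.7(b) gives (T1) or (T3), except possibly when $c(\sigma|h)=-\infty$. In that case $\sigma|h$ has infinitely many histories, so $h$ ends outside $V_{win}$ and (T1) holds anyway.

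For sufficiency, attach allowed strategies at the leaves, with cooperative value $\lambda(g)$, or sufficiently low when $\lambda(g)=-\infty$. The argument of A.7(b) proves admissibility. Viability of the leaves gives the winning condition and the budget.

Under the stated restrictions, Theorem 6 decides viability, and it remains to compute the leaf labels. If $B=+\infty$, they are shortest distances inside $W$ after deleting the edges that leave $V_{win}$. If $B$ is finite, lowering the cost of a history preserves its budget condition. We can therefore run a shortest-path search from each leaf and discard non-viable extensions. For nonnegative costs, use Dijkstra's algorithm.

For integer costs and $v_0\in V_{win}$, run $n$ Bellman–Ford rounds. If the last round changes nothing, the distances are final. Otherwise, some viable continuation with $n$ edges is cheaper than all shorter ones to the same state. It contains a cycle, which must be negative, since deleting a nonnegative cycle preserves viability. Repeating this cycle also preserves viability. Every viable history in $V_{win}$ has a viable continuation to a goal, so the label is $-\infty$. ∎
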